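# Sharp Univariate Function Selection in Sparse Additive Models: Arbitrary Classes, Besov Balls, and the Testing–Recovery Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of the active components of a sparse additive model in Gaussian white noise. For components in an ellipsoid, Liu [2025] determined the minimax separation rates up to constants. We determine the threshold, with its exact constant, when the active components range over an **arbitrary** set of functions. One Kullback–Leibler functional governs both sparse multiple testing (FDR + FNR) and exact support recovery. The results are non-asymptotic, and the relative width of the transition is bounded independently of the class. We then evaluate the threshold. We obtain explicit rates for all $\ell_q$-ellipsoids and for Besov balls with $q\le2$, answering a question of Liu, and a scalar variational formula for the exact separation constant. Finally, we bound the cost of adaptation and find the largest possible gap between multiple testing and support recovery.

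## 1 Introduction

In the sparse additive model (SpAM) with Gaussian white noise, one observes

$$dY_x=\sum_{j=1}^p f_j(x_j)\,dx+\sigma\,dB_x,\qquad x\in[0,1]^p,$$

where at most $s$ of the centered functions $f_j$ are nonzero. The task is to find the set $S$ of these indices. Suppose each $f_j$ lies in an ellipsoid with squared semi-axes $\mu_1\ge\mu_2\ge\cdots$. Liu [2025] proved that the smallest value of $\min_{j\in S}\|f_j\|_2^2$ permitting selection has order

$$\sigma^2a+\max_{k\ge1}\big(\sigma^2\sqrt{ka}\wedge\mu_k\big),\tag{1}$$

with $a=\log(p/s)$ for multiple testing and $a=\log p$ for support recovery.

That proof uses truncated chi-squared statistics, which suit ellipsoids, and it leaves a gap between the necessary and sufficient constants. Besov balls and $\ell_q$-ellipsoids, the usual models for spatially inhomogeneous functions, are left open in its Appendix A. We remove both the restriction on the class and the gap in the constants.

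### 1.1 Related work

**Sharp thresholds for particular classes** Scalar and group signals are treated by Butucea et al. [2018, 2023] and Abraham et al. [2024]. In SpAM, Ingster and Stepanova [2014] and Butucea and Stepanova [2017] found sharp Hamming-loss boundaries for Sobolev and analytic ellipsoids. They restrict the dimension, requiring $\log p=o(\sigma^{-2/(2\alpha+1)})$ for Sobolev smoothness $\alpha$.

**Detection of a single function** Fixed-level testing over $\ell_q$ and Besov bodies was developed by Lepski and Spokoiny [1999], Baraud [2002], and Ingster and Suslina [2003]. We adapt their sparse priors and thresholded statistics; see also Collier et al. [2017]. For arbitrary sets of directions, Zheng and Wang [2026] determined the fixed-error detection radius up to constants, answering a question of Abdalla et al. [2026]. They too compare two noise levels. Kim [2026] derives lower bounds for unequal error probabilities from mixture divergences, and Vera-Sigüenza and Esposito [2026] give finite-sample bounds for composite hypotheses.

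**Sources of the method** Our functional is a composite, one-observation version of the error exponent of Hoeffding [1965] and Blahut [1974]. Our selector uses the information projection [Topsøe, 1979, Csiszár, 1984], as do growth-optimal e-values [Grünwald et al., 2024]. Proving strong converses by reverse hypercontractivity is an idea of Liu, van Handel and Verdú [2020]. For support recovery, we show that the least favorable laws are log-concave perturbations of Gaussians and apply a convexity theorem of Chen [2023]. The scalar formula is modeled on the minimax Bayes method of Donoho and Johnstone [1994].

### 1.2 Main contributions and organization

We address the following question:

*Which quantity determines the exact selection threshold when nothing is assumed about the geometry of the function class?*

1. **Sharp thresholds for every class** Theorems 1 and 2 locate the critical noise level for both risks, within explicit factors tending to one.
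2. **Evaluation beyond ellipsoids** Theorem 3 and Corollary 1 extend (1) to $\ell_q$-ellipsoids and Besov balls. Theorem 4 gives exact constants.
3. **Adaptation and comparison of the risks** Theorem 5 treats unknown classes. Theorem 6 shows that scalar signals have the largest gap between testing and recovery.

Section 2 sets up the problem, and Sections 3–5 state the results. Limitations and all proofs are in the appendices.

### 1.3 Notation

Write $P_{\theta,\sigma}$ for the law of $\theta+\sigma\xi$, where $\xi$ is a standard Gaussian sequence. We drop $\sigma$ when it is clear. Let $\phi=N(0,1)$, and let $e_i$ be the coordinate vectors. We repeatedly use the variational inequality

$$\mathbf E_Qg\le \mathrm{KL}(Q\|P)+\log\mathbf E_Pe^g.\tag{2}$$

## 2 Preliminary and problem setup

### 2.1 Function settings

Expansion in an orthonormal basis of the centered functions gives independent sufficient statistics $X_j\sim P_{\theta_j,\sigma}$, $j\le p$, where $\theta_j$ is the coefficient sequence of $f_j$.

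Let $\mathcal A\subset\ell_2\setminus\{0\}$ be **any nonempty set**. Let $\mathcal F_s(\mathcal A)$ consist of the models with at most $s$ nonzero components, all belonging to $\mathcal A$. Let $\mathcal F_{=s}(\mathcal A)$ consist of those with exactly $s$. The set $\mathcal A$ encodes both regularity and separation, so any norm may be used for either.

### 2.2 Problem setup

The two minimax risks are

$$R_{test}=\inf_{\hat S}\sup_{\mathcal F_{=s}(\mathcal A)}\mathbf E\Big[\frac{|\hat S\setminus S|}{1\vee|\hat S|}+\frac{|S\setminus\hat S|}{s}\Big],\qquad R_{rec}=\inf_{\hat S}\sup_{\mathcal F_s(\mathcal A)}\mathbf P(\hat S\ne S).$$

Our lower bounds allow randomized selectors. Our upper bounds use deterministic ones.

**Definition 1 (Critical noise level)** For $b\ge0$, let $\mathcal Q_\sigma(b)$ be the set of finite mixtures $\sum_k\pi_kQ_k$ such that each $Q_k$ satisfies $\mathrm{KL}(Q_k\|P_{\theta_k,\sigma})\le b$ for some $\theta_k\in\mathcal A$. For $a>0$, put

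$$\mathcal K_\sigma(b)=\inf_{Q\in\mathcal Q_\sigma(b)}\mathrm{KL}(Q\|P_{0,\sigma}),\qquad \sigma_*(a,b)=\sup\{\sigma>0:\mathcal K_\sigma(b)\ge a\},$$

with $\sup\emptyset=0$. We add the class as a superscript when needed.

In particular, $\mathcal K_\sigma(0)$ is the smallest divergence from a mixture of alternatives to pure noise.

## 3 Main result: sharp univariate function selection

### 3.1 From sparse multiple testing

**Theorem 1 (Sharp threshold for multiple testing)** *Let $\mathcal A$ be arbitrary, $1\le s<p$ and $\delta\in(0,1)$. Put*

$$\sigma_{test}=\sigma_*(\log(p/s),0),\qquad w_{test}=2\sqrt{\frac{\log(5/\delta)}{\log(p/s)}},$$

*and assume $w_{test}<1$. Then*

$$R_{test}\le\delta\ \text{ if }\ \sigma<\frac{\sigma_{test}}{1+w_{test}},\qquad R_{test}\ge1-\delta\ \text{ if }\ \sigma>\frac{\sigma_{test}}{1-w_{test}}.$$

**Remark 1 (Width of the transition)** The order $1/\sqrt{\log(p/s)}$ cannot be reduced. For $\mathcal A=\{ue_1:|u|\ge1\}$ and $1/\sigma=\sqrt{2\log(p/s)}+c$, the risk tends to $1-\Phi(c)$ as $s,p/s\to\infty$ [Abraham et al., 2024, Theorem 1].

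### 3.2 From support recovery

**Theorem 2 (Sharp threshold for support recovery)** *Let $\mathcal A$ be arbitrary, $1\le s\le p$, $p\ge3$ and $\delta\in(0,1)$. Put*

$$\sigma_{rec}=\sigma_*(\log p,\log s),\qquad w_{rec}=4\sqrt{\frac{\log(5\delta^{-1}\log p)}{\log p}},$$

*and assume $w_{rec}<1$. Then*

$$R_{rec}\le\delta\ \text{ if }\ \sigma<\frac{\sigma_{rec}}{1+w_{rec}},\qquad R_{rec}\ge1-\delta\ \text{ if }\ \sigma>\frac{\sigma_{rec}}{1-w_{rec}}.$$

Neither theorem needs convexity, symmetry, compactness, large $s$, or a growth condition linking $p$ and $\sigma$. The class may depend on $p$ and $s$.

From now on, $(R,a,b,w)$ stands for either

$$(R_{test},\log(p/s),0,w_{test})\quad\text{or}\quad(R_{rec},\log p,\log s,w_{rec}).$$

### 3.3 Evaluation for $\ell_q$-ellipsoids and Besov balls

For $0<q\le2$ and positive numbers $\mu_1\ge\mu_2\ge\cdots$, define

$$\mathcal A_{q,\mu}(r)=\Big\{\theta:\sum_i(\theta_i^2/\mu_i)^{q/2}\le1,\ \|\theta\|_2\ge r\Big\},\qquad 0<r^2\le\mu_1,$$

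$$\epsilon_{q,\mu}^2(a)=\sigma^2a+\sup_{1\le k\le d}\Big\{\sigma^2k\log\Big(1+\frac{\sqrt{da}}k\Big)\wedge k^{1-2/q}\mu_d\Big\},\tag{3}$$

where $k$ and $d$ are integers.

**Theorem 3 (Separation rate)** *There are absolute constants $c,C>0$ such that, for $\mathcal A=\mathcal A_{q,\mu}(r)$ and $w\le1/2$,*

$$R\le\delta\ \text{ if }\ r^2\ge C\epsilon_{q,\mu}^2(a),\qquad R\ge1-\delta\ \text{ if }\ r^2\le c\,\epsilon_{q,\mu}^2(a).$$

For $q=2$, the best choice is $k=d$, and (3) has the order (1). The constants no longer depend on $\delta$.

**Corollary 1 (Besov balls)** *Let $0<q\le2$, $0<q'\le\infty$ and $\beta=\alpha+1/2-1/q>0$. Write $\theta_{(l)}=(\theta_i)_{2^l\le i<2^{l+1}}$. For $r\le1$, let*

$$\mathcal A=\big\{\theta:\|(2^{l\beta}\|\theta_{(l)}\|_q)_{l\ge0}\|_{q'}\le1,\ \|\theta\|_2\ge r\big\}.$$

*Then Theorem 3 holds, with constants depending on $(\alpha,q)$, for the rate*

$$\sigma^2a+\sigma^2\big(a^\beta/\sigma\big)^{1/(2\alpha+1-1/q)}.$$

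**Remark 2 (Dependence on the dimension)** For ellipsoids, the second term of (1) is the fixed-level detection rate with $\sigma^4$ replaced by $\sigma^4a$. This rule fails for $q<2$. When $\alpha=q=1$, it predicts $\sigma^{3/2}a^{3/8}$, whereas the correct term is $\sigma^{3/2}a^{1/4}$.

The exact constant involves only scalar distributions. A *scalar pair* $(\vartheta,Y)$ consists of two real random variables, with $\vartheta$ finitely valued. It is *null* if $\vartheta=0$ and $Y\sim\phi$. For a sequence of pairs, put

$$\Delta_i=\mathrm{KL}\big(\mathcal L(Y_i\mid\vartheta_i)\,\|\,N(\vartheta_i,1)\big),\qquad c_i=(\sigma^2/\mu_i)^{q/2}.$$

Let $V$ be the supremum of $\sum_i\mathbf E\vartheta_i^2$ over sequences with finitely many non-null pairs, subject to

$$\sum_ic_i\mathbf E|\vartheta_i|^q\le1,\qquad \sum_i\mathrm{KL}(\mathcal L(Y_i)\|\phi)\le a,\qquad\sum_i\mathbf E\Delta_i\le b.\tag{4}$$

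This is a convex program in the laws of the pairs, with three constraints.

**Theorem 4 (Exact separation constant)** *Fix $q\in(0,2]$ and $\mu$ such that $\mu_i\le C_0(k/i)^\gamma\mu_k$ for all $k\le i$ and some $C_0,\gamma>0$. Let $a\to\infty$ and $\sigma^2a\to0$. For $\mathcal A=\mathcal A_{q,\mu}(r)$ and fixed $\eta\in(0,1)$,*

$$R\to0\ \text{ if }\ r^2\ge(1+\eta)\sigma^2V,\qquad R\to1\ \text{ if }\ r^2\le(1-\eta)\sigma^2V.$$

This covers polynomial and exponential semi-axes, and Besov balls with $q'=q$. It applies whichever term of (3) dominates, and also when they are comparable.

## 4 Adaptation to the function class

**Theorem 5 (Adaptation)**

1. *If $\mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_M$, then*
$$\sigma_*^{\mathcal A}(a,b)\ge(1+a^{-1}\log M)^{-1/2}\min_m\sigma_*^{\mathcal A_m}(a,b).$$
2. *Let $\sigma\le1$, $w\le1/2$ and $a'=a+\log(1+\log_2\sigma^{-2})$. There are an absolute constant $C$ and a selector depending only on $(p,s,\sigma,\delta)$ with the following property. Its risk is at most $\delta$ whenever each active $\theta_j$ belongs to some $\mathcal A_{q,\mu}(r)$ with $\mu_1\le1$ and $r^2\ge C\epsilon_{q,\mu}^2(a')$. The parameters $(q,\mu,r)$ may vary with $j$.*

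Thus adaptation to $e^{o(a)}$ arbitrary classes preserves the sharp constant of the hardest one. Part 2 extends the $\log\log$ guarantee of Liu [2025, Theorem 4] from Sobolev ellipsoids to all $\ell_q$-ellipsoids at once, and to both risks.

## 5 Discussion: difference between multiple testing and support recovery

**Theorem 6 (Largest gap)** *For every $\mathcal A$ and $1\le s<p$,*

$$\sigma_{rec}\le\sigma_{test}\le\frac{\sqrt{\log p}+\sqrt{\log s}}{\sqrt{\log(p/s)}}\,\sigma_{rec}.$$

*The right inequality is an equality for singletons. For $\mathcal A=\{e_1,\dots,e_d\}$ and fixed $p,s$, the ratio $\sigma_{test}/\sigma_{rec}$ tends to one as $d\to\infty$.*

No function class makes exact recovery relatively more expensive than it is for scalar signals. The extra cost vanishes when the main difficulty is locating a narrow feature within each function.

## A Limitations and future directions

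The optimal selector is defined by an information projection, and we make no claim about the cost of computing it. The constant in Theorem 4 is variational rather than in closed form. We have not optimized the numerical factors in $w$, and we prove no matching lower bound for Theorem 5. All results concern white noise; random designs need further arguments.

## B Proof of Theorem 1

The proofs use Lemmas 1–4 of Appendix H. A *test* is a possibly randomized test of $\theta=0$ based on one sequence. For finite $\mathcal A_0$, the power vectors of tests of a given level form a compact convex set. By the minimax theorem, a lower bound on average power that is achievable for every prior on $\mathcal A_0$ is therefore achievable uniformly on $\mathcal A_0$.

### B.1 The lower bound

Suppose a selector has maximal risk at most $1-\delta$. Then

$$\mathbf E\Big[\frac{|\hat S\cap S|}s-\frac{|\hat S\setminus S|}{1\vee|\hat S|}\Big]\ge\delta.$$

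The integrand is at most $\delta/2$ when $|\hat S|>2s/\delta$. Replace $\hat S$ by the empty set on this event. The new selector satisfies $|\hat S|\le2s/\delta$ for all data, and $\mathbf E|\hat S\cap S|/s\ge\delta/2$ on $\mathcal F_{=s}(\mathcal A)$.

Fix a finitely supported prior $\pi$ on $\mathcal A$. Given one observed sequence, draw distinct indices $J_1,\dots,J_s$ uniformly from $[p]=\{1,\dots,p\}$. Place the observation at $J_1$. Simulate independent noisy $\pi$-signals at $J_2,\dots,J_s$ and pure noise elsewhere. Reject if $J_1\in\hat S$.

By exchangeability, the average power is at least $\delta/2$. Under the null, conditionally on the array and on $J_2,\dots,J_s$, the index $J_1$ is uniform on the remaining positions. Since $w_{test}<1$ implies $s\le p/2$, the level is at most

$$\frac{2s}{\delta(p-s+1)}\le\frac{4s}{\delta p}.$$

Lemma 3 with $t^2=\log(5/\delta)$ gives $\sigma_{test}\ge(1-w_{test})\sigma$, which proves the lower bound.

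### B.2 The upper bound

Take the same $t$ and suppose $\sigma<\sigma_*(a,b)/(1+2t/\sqrt a)$. By (11) and Lemma 1, there is a test with

$$\text{level}\le\frac\delta5e^{-a},\qquad\text{type II error}\le\frac\delta5e^{-b}\ \text{ on }\mathcal A.\tag{5}$$

Apply it to every $X_j$. For $(a,b)=(\log(p/s),0)$, the FNR is at most $\delta/5$. The false discovery proportion is at most

$$\mathbf 1(|S\setminus\hat S|\ge s/2)+2|\hat S\setminus S|/s.$$

By Markov's inequality and (5), its mean is at most $4\delta/5$. ∎

## C Proof of Theorem 2

### C.1 The lower bound

Let $a=\log p$, $b=\log s$ and $t^2=\log(5a/\delta)$. Then $t>1$ and $w_{rec}=4t/\sqrt a<1$. Suppose a selector succeeds with probability at least $\delta$ throughout $\mathcal F_s(\mathcal A)$. We show that $\sigma_{rec}\ge(1-w_{rec})\sigma$.

**Case 1: $\sqrt b\le2t$.** Place the observation at a uniform index $J$, simulate noise elsewhere, and reject if $\hat S=\{J\}$. This test has level at most $1/p$ and power at least $\delta$. Lemma 3 and (12) give

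$$\sigma_{rec}\ge\frac{1-2t/\sqrt a}{1+2t/\sqrt a}\,\sigma\ge(1-w_{rec})\sigma.$$

**Case 2: $\sqrt b>2t$.** Fix a finitely supported prior $\pi$ and take $s$ disjoint blocks of size $n=\lfloor p/s\rfloor$. Independently, each block is empty with probability $1/2$, and otherwise contains one $\pi$-signal at a uniform position.

Let $h$ be the Bayes error for recovering the support of one block. The posterior factorizes, so $\delta\le(1-h)^s$ and $h\le\log(1/\delta)/s$.

Place the observation at a uniform position in a block of noise. Reject if the Bayes rule returns that position. The level is at most $2h/n\le e^{t^2-a}$. The average type II error is at most

$$2h\le e^{t^2-b}\le e^{-(\sqrt b-t)^2}.$$

Put $a_0=(\sqrt a-2t)^2$ and $b_0=(\sqrt b-2t)^2$. The minimax theorem and Lemma 4 yield

$$\mathcal K_\sigma(b_0)\ge(a-t^2)(1-e^{-t^2})-\log2\ge a-t^2-2\ge a_0.$$

Now (11), applied to $(a_0,b_0)$ with increment $2t$, gives

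$$\sigma_{rec}\ge\frac{\sigma}{1+4t/\sqrt{a_0}}\ge(1-w_{rec})\sigma.$$

### C.2 The upper bound

Since $w_{rec}\ge2\sqrt{\log(5/\delta)/a}$, the test (5) is available. A union bound gives $R_{rec}\le2\delta/5$. ∎

## D Proofs of Theorem 3 and Corollary 1

Rescale so that $\sigma=1$, and write (3) as $a+M$. We prove that

$$r^2<(a+M)/2\ \Rightarrow\ \mathcal K_1(0)<a,\qquad r^2\ge C'(a+M)\ \Rightarrow\ \mathcal K_1(0)\ge a.\tag{6}$$

This suffices. Multiplying $\sigma$ by $\kappa\ge1$ multiplies (3) by a factor in $[1,\kappa^2]$. Applying (6) at noise levels $\sigma/3$ and $4\sigma$ gives $\sigma_*(a,0)\le\sigma/3$ and $\sigma_*(a,0)\ge4\sigma$ in the respective cases. Since $b\le a$, (12) places $\sigma_*(a,b)$ between $\sigma_*(a,0)/2$ and $\sigma_*(a,0)$. Theorems 1 and 2 then apply.

### D.1 The lower bound

If $r^2<a$, use the single alternative $re_1$. Otherwise $r^2<M$. Choose $k\le d$ for which both terms in the supremum (3) exceed $r^2$.

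Take $k$ disjoint blocks of size $n=\lfloor d/k\rfloor$ in $[d]$. In each, independently, place one coefficient $\pm h$ with uniform sign and position, where $h^2=r^2/k$. Every resulting vector belongs to $\mathcal A_{q,\mu}(r)$.

The chi-squared divergence of one block is $(\cosh h^2-1)/n$. With $y=\sqrt{da}/k$, we have $h^2<\log(1+y)$, so $\cosh h^2-1<y^2/2$. Therefore

$$\mathcal K_1(0)<\frac{ky^2}{2n}\le a.$$

### D.2 The upper bound

Note that $w\le1/2$ implies $a\ge1$. For $\lambda\ge a$, set

$$d_0=\lambda^2/a,\qquad \ell_i=\log(ei/d_0)\,\mathbf 1(i>d_0),\qquad \mathcal G_\lambda=\Big\{\theta\in\ell_2:\sum_i(\theta_i^2-8\ell_i)_+\ge C_1\lambda\Big\}.$$

**Information of $\mathcal G_\lambda$.** For a sufficiently large absolute constant $C_1$,

$$\mathcal K_1^{\mathcal G_\lambda}(0)\ge a.\tag{7}$$

To prove this, let $g_i(x)=(x_i^2-8\ell_i)_+$. The difference $\mathbf E_\theta g_i-\mathbf E_0g_i$ is nonnegative, because $g_i$ is even and convex. It is also at least $\theta_i^2-8\ell_i$, because $\mathbf E_0g_i\le1$. For $0<u\le1/8$,

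$$\log\mathbf E_0e^{u(g_i-\mathbf E_0g_i)}\le\tfrac12u^2\,\mathbf E_0[g_i^2e^{g_i/8}]\le Cu^2e^{-2\ell_i}.$$

Moreover, $\sum_ie^{-2\ell_i}\le2d_0$. Apply (2) to the partial sums of $u\sum_i(g_i-\mathbf E_0g_i)$ and pass to the limit. Every mixture over $\mathcal G_\lambda$ has divergence at least $uC_1\lambda-2Cu^2d_0$. The choice $u=a/(8\lambda)$ proves (7).

**Inclusion in $\mathcal G_\lambda$.** Let $\lambda\ge4(a+M)$ and $i>d_0$. Put $k=\lceil\lambda/\ell_i\rceil$, so that $k\le i$ and $k\le2\lambda$. Using $1+x/2\ge\sqrt{2x}$,

$$k\log\Big(1+\frac{\sqrt{ia}}k\Big)\ge k\log\Big(1+\tfrac12\sqrt{i/d_0}\Big)\ge\frac{k\ell_i}4>M.$$

The definition of $M$ now forces $\mu_i\le\lambda k^{2/q-1}$. It follows that every $\theta$ in the $\ell_q$-ellipsoid satisfies

$$\theta_i^2\wedge\ell_i\le2\lambda(\theta_i^2/\mu_i)^{q/2}.$$

Indeed, if $\ell_i\le\lambda$, use $\theta_i^2\wedge\ell_i\le|\theta_i|^q\ell_i^{1-q/2}$ and $k\ell_i\le2\lambda$. If $\ell_i>\lambda$, then $k=1$ and $\theta_i^2\le\mu_i\le\lambda$.

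Summing gives $\sum_i(\theta_i^2-8\ell_i)_+\ge\|\theta\|_2^2-16\lambda$. Hence

$$\mathcal A_{q,\mu}(r)\subset\mathcal G_\lambda\quad\text{if }\lambda\ge4(a+M)\text{ and }r^2\ge(C_1+16)\lambda.\tag{8}$$

Together with (7), this proves (6). ∎

### D.3 Besov balls

Return to general $\sigma$, and let $\Lambda=(a^\beta/\sigma)^{1/(2\beta+1/q)}$.

For the lower bound, $re_1$ suffices if $\Lambda\le2a$. Otherwise use the prior of D.1 on the level of size $d=2^l\in(\Lambda^2/(2a),\Lambda^2/a]$, with $k=\lfloor\Lambda\rfloor\le d$. Both constraints on $r^2$ allow the order $\sigma^2\Lambda$, since

$$k\log(1+\sqrt{da}/k)\gtrsim\Lambda,\qquad k^{1-2/q}d^{-2\beta}\ge\sigma^2\Lambda.$$

For the upper bound, take $\lambda=a+\Lambda$. Since $\|\theta_{(l)}\|_q\le2^{-l\beta}$,

$$\sum_i\Big(\frac{\theta_i^2}{\sigma^2}\wedge\ell_i\Big)\le\sum_{l:\,2^{l+1}>d_0}\frac{\log(e2^{l+1}/d_0)}{(\sigma2^{l\beta})^q}\lesssim(\sigma d_0^\beta)^{-q}\le\lambda.$$

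Thus $\mathcal A/\sigma\subset\mathcal G_\lambda$ once $r^2\ge C\sigma^2\lambda$. We conclude as after (6). ∎

## E Proof of Theorem 4

Here $w\to0$ for every fixed $\delta$. It is therefore enough to separate $\sigma_*(a,b)/\sigma$ from one in the appropriate direction.

### E.1 The lower bound

Let $D=\#\{i:\mu_i\ge\sigma^2\}$, which tends to infinity. For $i\le d=\lfloor\sqrt D\rfloor$, we have $c_i\lesssim d^{-\gamma q/2}$. On these coordinates, let $\vartheta_i$ be a random sign with probability $c\,d^{\min(1,\gamma q)/2-1}$ and zero otherwise. Let $Y_i$ be $\vartheta_i$ plus standard noise. For small $c$, the chi-squared bound shows that (4) holds. Hence $V\gtrsim D^{c'}$ for some $c'>0$.

Choose $m\to\infty$ with $m^2=o(a)$ and $m^2\log D=o(D^{c'})$. Steps 1 and 2 below bound the value of every feasible sequence by $O(a+mD\log D)$, so $V$ is finite. Start from a feasible sequence of value $(1-o(1))V$. We turn its constraints in expectation into constraints on each realization.

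**Step 1: separate the large coefficients.** Let $H_i=\{\vartheta_i^2>m\log(ei)\}$ and $h_i=\mathbf P(H_i)$. Define

$$v_1=\sum_i\mathbf E[\vartheta_i^2;H_i],\qquad a_1=\sum_ih_i\,\mathrm{KL}(\mathcal L(Y_i\mid H_i)\|\phi),\qquad b_1=\sum_i\mathbf E[\Delta_i;H_i].$$

Define $a_0,b_0$ likewise using $H_i^c$. Then $b_0+b_1\le b$ and $\sum_ih_i\log(ei)\le v_1/m$.

Conditioning on $\mathbf 1_{H_i}$ increases the average divergence by at most the entropy of this indicator. That entropy is at most

$$h_i\log(e/h_i)\le2h_i\log(ei)+(ei)^{-2}.$$

Therefore $a_0+a_1\le a+2v_1/m+1$.

Apply (2) conditionally with the function $(1-1/m)y^2/2$. This gives

$$\frac{1-1/m}2\sum_i\mathbf E[Y_i^2;H_i]\le a_1+\frac{v_1\log m}{2m}.$$

The same inequality holds with $Y_i-\vartheta_i$ and $b_1$ in place of $Y_i$ and $a_1$. Minkowski's inequality yields

$$v_1\le(1+o(1))(\sqrt{2a_1}+\sqrt{2b_1})^2.\tag{9}$$

Since $b\le a$, these bounds imply $v_1=O(a)$ and $a_0+a_1\le a+o(a)$.

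Replace the $i$th pair by a null pair on $H_i$. By convexity, the last two sums in (4) are now at most $a_0$ and $b_0$.

**Step 2: truncate.** Make the pairs with $i=1$ or $i>D$ null. By the first constraint in (4) and the assumption on $\mu$, the value decreases by at most

$$m+\sup_{i>D}\frac{(m\log(ei))^{1-q/2}}{c_i}=O(m\log D)=o(V).$$

**Step 3: bound the individual costs.** For the current pairs, let

$$B_i=\{c_i|\vartheta_i|^q>1/m\}\cup\{\Delta_i>a/m\}.$$

Markov's inequality gives $\sum_i\mathbf P(B_i)\le2m$. Replace the pair by a null pair on $B_i$, and also on an independent event of probability $1/m$. The value decreases by at most $2m^2\log(eD)+V/m=o(V)$. The first and third sums in (4) do not increase. The new pairs satisfy $c_i|\vartheta_i|^q\le1/m$ and $\Delta_i\le a/m$ almost surely.

To control the second sum, let $G$ and $G'$ be the old and new laws of $Y_i$. Put $\tilde G=(1-1/m)G+\phi/m$ and $u=dG'/d\phi\ge1/m$. Then

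$$G'-\tilde G=(1-1/m)\mathbf P(B_i)\big(\phi-\mathcal L(Y_i\mid B_i)\big).$$

By (2) and convexity, $\int\log u\,d\tilde G\le\mathrm{KL}(G\|\phi)$. By Jensen's inequality, $\int\log u\,d\phi\le0$. Consequently,

$$\mathrm{KL}(G'\|\phi)\le\mathrm{KL}(G\|\phi)+\mathbf P(B_i)\log m.$$

The total increase is at most $2m\log m=o(a)$.

**Step 4: construct the mixture.** Set $\vartheta_1=\sqrt{2a_1}+\sqrt{2b_1}$ and $Y_1\sim N(\sqrt{2a_1},1)$. By (9), this restores at least $(1-o(1))v_1$ of the value. It adds $O((\sigma^2a)^{q/2})=o(1)$, $a_1$ and $b_1$ to the three sums in (4).

Take the pairs independent. The variances of $\sum\vartheta_i^2$, $\sum c_i|\vartheta_i|^q$ and $\sum\Delta_i$ are at most $mV\log(eD)$, $1/m$ and $a^2/m$. By Chebyshev's inequality, there is an event $E$, determined by $\vartheta$ and of probability $1-o(1)$, on which

$$\sum_i\vartheta_i^2\ge(1-o(1))V,\qquad\sum_ic_i|\vartheta_i|^q\le1+o(1),\qquad\sum_i\Delta_i\le b+o(a).$$

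Also,

$$\mathbf P(E)\,\mathrm{KL}(\mathcal L(Y\mid E)\|P_{0,1})\le\mathrm{KL}(\mathcal L(Y)\|P_{0,1})+\log2\le a+o(a).$$

Fix $\sqrt{1-\eta}<\rho<\rho'<1$. Eventually $\rho\sigma\vartheta\in\mathcal A_{q,\mu}(r)$ on $E$. The conditional law of $\rho\sigma Y$ therefore shows that

$$\mathcal K_{\rho\sigma}(b+o(a))\le a+o(a).$$

If $\sigma_*(a,b)>\rho'\sigma$, this contradicts (11) with $t=\frac12(\rho'/\rho-1)\sqrt a$. Hence $\sigma_*(a,b)\le\rho'\sigma$ eventually, and $R\to1$.

### E.2 The upper bound

Fix $1<\kappa<\sqrt{1+\eta}$ and suppose $\mathcal K_{\kappa\sigma}(b)<a$. Choose a mixture witnessing this inequality. Draw its parameter $\theta$ and observation $X$, and put $(\vartheta,Y)=(\theta,X)/(\kappa\sigma)$.

Divergence from a product measure is at least the sum of the marginal divergences. Together with convexity, this shows that the first $n$ coordinate pairs satisfy (4), for every $n$. Letting $n\to\infty$ gives $r^2\le\kappa^2\sigma^2V$, a contradiction. Thus $\sigma_*(a,b)\ge\kappa\sigma$, and $R\to0$. ∎

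## F Proof of Theorem 5

Let $T_m$ be the statistic of Lemma 1 for $\mathcal A_m$. The statistic $\log(M^{-1}\sum_me^{T_m})$ shows that

$$\mathcal K_\sigma^{\mathcal A}(b)\ge\min_m\mathcal K_\sigma^{\mathcal A_m}(b)-\log M.$$

Part 1 follows from (10) with $\kappa^2=1+a^{-1}\log M$.

For part 2, define $\mathcal G_\lambda$ using $a'$ in place of $a$. Apply (8) at noise $4\sigma$, rounding $\lambda$ up to the form $2^la'$. If $C$ is large enough, every active $\theta_j/(4\sigma)$ belongs to some $\mathcal G_{2^la'}$. Since $\|\theta_j\|_2\le1$, we have $0\le l\le\log_2\sigma^{-2}$.

By (7) and the last display, the union of the sets $4\sigma\mathcal G_{2^la'}$ has $\mathcal K_{4\sigma}(0)\ge a$. This union does not depend on $(q,\mu)$. Apply (12) and Theorem 1 or 2 to it. ∎

## G Proof of Theorem 6

The left inequality is monotonicity. By (10),

$$\sigma_*(\log p,0)\ge\sigma_{test}\sqrt{\log(p/s)/\log p}.$$

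Combining this with (12) gives the right inequality.

A law with mean $z$ has divergence at least $\|z-\theta\|_2^2/(2\sigma^2)$ from $P_\theta$, with equality for $P_z$. Hence, for $\mathcal A=\{\theta\}$,

$$\mathcal K_\sigma(b)=\Big(\frac{\|\theta\|_2}{\sqrt2\sigma}-\sqrt b\Big)_+^2,\qquad\sigma_*(a,b)=\frac{\|\theta\|_2}{\sqrt{2a}+\sqrt{2b}}.$$

This proves the equality case.

For $\mathcal A=\{e_1,\dots,e_d\}$, the union inequality of Appendix F gives

$$\sigma_*(a,b)\ge\big(\sqrt{2(a+\log d)}+\sqrt{2b}\big)^{-1}.$$

Conversely, let $\sigma^{-2}=2(1-\eta)\log d$ with $\eta\in(0,1)$, and put $L=dP_{e_1}/dP_0$. The uniform prior and Jensen's inequality give

$$\mathcal K_\sigma(0)\le\mathbf E_{e_1}\log(1+L/d)\le\eta^{-1}\mathbf E_{e_1}(L/d)^\eta=\eta^{-1}d^{-\eta^3}\to0.$$

Both thresholds are therefore asymptotic to $(2\log d)^{-1/2}$. ∎

## H Technical lemmas

In this appendix, $a>0$ and $b\ge0$ are arbitrary.

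**Lemma 1 (Separating statistic)** *We have $\mathcal K_\sigma(b)\ge a$ if and only if some statistic $T$ satisfies $\mathbf E_0e^T\le1$ and $\mathbf E_QT\ge a$ for all $Q\in\mathcal Q_\sigma(b)$. Such a statistic obeys*

$$P_0(T\ge a)\le e^{-a},\qquad\sup_{\theta\in\mathcal A}P_\theta(T<a)\le e^{-b}.$$

*Proof.* Sufficiency is (2). For necessity, we use the generalized information projection [Topsøe, 1979, Csiszár, 1984]. If $\mathcal Q$ is convex and $K=\inf_{Q\in\mathcal Q}\mathrm{KL}(Q\|P_0)<\infty$, there is a probability measure $Q^*\ll P_0$ with

$$\mathrm{KL}(Q\|P_0)\ge\mathrm{KL}(Q\|Q^*)+K\quad\text{for all }Q\in\mathcal Q.$$

Every $Q\in\mathcal Q_\sigma(b)$ has finite divergence from $P_0$, by (2) and the exponential moments of $\log(dP_\theta/dP_0)$. Thus $T=\log(dQ^*/dP_0)$ is $Q$-integrable, and $\mathbf E_QT\ge K$.

The level bound is Markov's inequality. If $P_\theta(T<a)>e^{-b}$, then $P_\theta(\cdot\mid T<a)$ belongs to $\mathcal Q_\sigma(b)$ and gives $T$ a mean below $a$. This is a contradiction. ∎

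The next two lemmas use Gaussian hypercontractivity [Nelson, 1973] and its reverse [Borell, 1982]. For $\kappa>1$ and $f\ge0$, put

$$Uf(x)=\mathbf Ef\big(x+\sigma\sqrt{1-\kappa^{-2}}\,\xi\big).$$

If $v-1=\kappa^2(u-1)$, then for every $\theta$,

$$\|Uf\|_{L^v(P_{\theta,\sigma/\kappa})}\le\|f\|_{L^u(P_{\theta,\sigma})}\quad\text{when }u\ge1.$$

The inequality is reversed for every $u<1$, with $\|f\|_0=\exp\mathbf E\log f$.

**Lemma 2 (Change of noise level)** *If $\mathcal K_\sigma(b)\ge a$, $\kappa>1$ and $0\le t\le(\kappa-1)\sqrt a$, then*

$$\mathcal K_{\sigma/\kappa}\big((\kappa\sqrt b+t)^2\big)\ge(\kappa\sqrt a-t)^2.$$

*Consequently, $\mathcal K_\sigma(b)$ is nonincreasing in $\sigma$, and for all $\kappa\ge1$ and $t\ge0$,*

$$\mathcal K_{\sigma/\kappa}(b)\ge\kappa^2\mathcal K_\sigma(b),\tag{10}$$

$$\sigma_*\big((\sqrt a+t)^2,(\sqrt b+t)^2\big)\ge\frac{\sigma_*(a,b)}{1+2t/\sqrt a},\tag{11}$$

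$$\sigma_*(a,0)\ge\sigma_*(a,b)\ge\frac{\sigma_*(a,0)}{1+\sqrt{b/a}}.\tag{12}$$

*Proof.* Since $\mathcal K_\sigma(b)$ is nonincreasing in $b$, the case $t=0$ follows by letting $t\downarrow0$. For $t>0$, take $T$ from Lemma 1 and set

$$m=\frac{\kappa t}{\sqrt a},\qquad c=\frac m{\kappa^2-1}\in(0,1),\qquad T'=\frac{\kappa^2-m}c\log Ue^{cT}.$$

Hypercontractivity with $u=1/c$ gives $\mathbf E_{0,\sigma/\kappa}e^{T'}\le1$.

Suppose $\theta\in\mathcal A$ and $\mathrm{KL}(Q\|P_{\theta,\sigma/\kappa})\le(\kappa\sqrt b+t)^2$. For $\lambda>0$, take $u=-\lambda/c$ and $v=-(m+\kappa^2\lambda)/c$. Apply (2) to $v\log Ue^{cT}$, and then use reverse hypercontractivity:

$$\frac1c\mathbf E_Q\log Ue^{cT}\ge-\frac1\lambda\log\mathbf E_{\theta,\sigma}e^{-\lambda T}-\frac{(\kappa\sqrt b+t)^2}{\kappa^2\lambda+m}\ge-\frac{\log\mathbf E_{\theta,\sigma}e^{-\lambda T}+b}\lambda-\frac{t^2}m.$$

The second step is the Cauchy–Schwarz inequality. For $b>0$, Lagrange duality and the Gibbs variational formula give

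$$\sup_{\lambda>0}\Big\{-\frac{\log\mathbf E_{\theta,\sigma}e^{-\lambda T}+b}\lambda\Big\}=\inf_{\mathrm{KL}(Q'\|P_{\theta,\sigma})\le b}\mathbf E_{Q'}T\ge a.$$

There is no duality gap because $P_{\theta,\sigma}$ is strictly feasible. For $b=0$, use $u=0$ instead; the first term is then $\mathbf E_{\theta,\sigma}T\ge a$. In both cases,

$$\mathbf E_QT'\ge(\kappa^2-m)(a-t^2/m)=(\kappa\sqrt a-t)^2.$$

This bound passes to mixtures, so Lemma 1 proves the main assertion.

Taking $t=0$ gives (10). Taking $\kappa=1+2t/\sqrt a$ gives (11). For (12), start from $\mathcal K_\sigma(0)\ge a$ and take $t=\sqrt b$, $\kappa=1+\sqrt{b/a}$. ∎

**Lemma 3 (Tests with small power)** *Let $0<t<\sqrt a/2$. Suppose that, for each finite $\mathcal A_0\subset\mathcal A$, some test at noise $\sigma$ has level at most $e^{t^2-a}$ and power at least $e^{-t^2}$ on $\mathcal A_0$. Then $\sigma_*(a,0)\ge(1-2t/\sqrt a)\sigma$.*

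*Proof.* Let $\varphi$ be such a test. Put $\eta=t/\sqrt a$ and $\kappa^{-2}=1-\eta$. Reverse hypercontractivity with $(u,v)=(\eta,0)$ gives, for $\theta\in\mathcal A_0$,

$$\mathbf E_{\theta,\sigma/\kappa}\log U\varphi\ge\eta^{-1}\log\mathbf E_{\theta,\sigma}\varphi^\eta\ge-t^2/\eta=-\eta a.$$

Also $\mathbf E_{0,\sigma/\kappa}U\varphi\le e^{t^2-a}$. By (2),

$$\mathcal K_{\sigma/\kappa}(0)\ge a-t^2-\eta a\ge(1-2\eta)a.$$

Now (10) gives $\sigma_*(a,0)\ge\sigma\sqrt{(1-\eta)(1-2\eta)}\ge(1-2\eta)\sigma$. ∎

**Lemma 4 (Tests with two small errors)** *Let $b,t>0$. Suppose that, for each finite $\mathcal A_0\subset\mathcal A$, some test at noise $\sigma$ has level at most $e^{-a}$ and type II error at most $e^{-(\sqrt b+t)^2}$ on $\mathcal A_0$. Then*

$$\mathcal K_\sigma(b)\ge a(1-e^{-t^2})-\log2.$$

*Proof.* Fix $\theta_1,\dots,\theta_n\in\mathcal A$ and weights $\pi_k>0$, and write $P_k=P_{\theta_k}$. Projection onto the span of the $\theta_k$ is sufficient for testing and does not increase divergences. We may therefore work in finite dimension.

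**The least favorable laws.** For $\eta>0$, minimize

$$\mathrm{KL}(\bar Q\|P_0)+\eta\sum_k\pi_k\mathrm{KL}(Q_k\|P_k),\qquad\bar Q=\sum_k\pi_kQ_k,$$

subject to $\mathrm{KL}(Q_k\|P_k)\le b$ for every $k$. A minimizer exists by weak compactness and lower semicontinuity. The penalty is at most $\eta b$. It suffices to bound $\mathrm{KL}(\bar Q\|P_0)$ at this minimizer and then let $\eta\downarrow0$.

The choice $Q_k=P_k$ is strictly feasible. Hence there are $\nu_k\ge\eta$ such that the minimizer also minimizes, without constraints,

$$\mathrm{KL}(\bar Q\|P_0)+\sum_k\pi_k\nu_k\mathrm{KL}(Q_k\|P_k).$$

Each $dQ_k/dP_k$ is positive almost everywhere. Otherwise, choose a bounded set $B$ with $Q_k(B)=0<P_k(B)$. Mixing $Q_k$ with weight $h$ of $P_k(\cdot\mid B)$ changes the objective by at most $\pi_k\nu_kh\log h+O(h)$, which is negative for small $h$.

Put $T=\log(d\bar Q/dP_0)$. Differentiate along $(1+hg)Q_k$, where $g$ is bounded and $\mathbf E_{Q_k}g=0$. Finiteness of the divergences justifies differentiation under the integral. We find that

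$$T+\nu_k\log(dQ_k/dP_k)\quad\text{is constant almost everywhere.}\tag{13}$$

Substituting into $\bar Q=\sum_k\pi_kQ_k$ gives $F(x,T(x))=1$, where

$$F(x,y)=\sum_k\exp\{A_k(x)-(1+1/\nu_k)y\}$$

and the $A_k$ are affine. The function $F$ is jointly convex and strictly decreasing in $y$. Thus $T$ has a version whose epigraph is the convex set $\{F\le1\}$. This version is convex and has at most linear growth. By (13), the same holds for $G_k=-\log(dQ_k/dP_k)$.

**Change of measure.** Chen [2023, Theorem 1] proved the following. If $G$ is a convex function of a Gaussian vector and $\mathbf Ee^{\lambda G}<\infty$ for all $\lambda>0$, then $\Psi(\lambda)=\lambda^{-1}\log\mathbf Ee^{\lambda G}$ is convex on $\mathbb R$.

For $G_k$ under $P_k$, we have $\Psi(-1)=0$ and $\Psi'(-1)=\mathrm{KL}(Q_k\|P_k)\le b$. Therefore, for $z>1$,

$$\|dQ_k/dP_k\|_{L^z(P_k)}=e^{-\Psi(-z)}\le e^{(z-1)b}.$$

Let $\varphi$ be the assumed test and take $z=1+t/\sqrt b$. Hölder's inequality gives

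$$\mathbf E_{Q_k}(1-\varphi)\le\exp\big\{(z-1)b-(1-1/z)(\sqrt b+t)^2\big\}=e^{-t^2}.$$

Finally, data processing for the binary decision yields

$$\mathrm{KL}(\bar Q\|P_0)\ge\mathbf E_{\bar Q}\varphi\cdot\log\frac1{\mathbf E_0\varphi}-\log2\ge a(1-e^{-t^2})-\log2.\qquad∎$$
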